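# When Is the Functional Adaptive Huber Rate Optimal? A Threshold at κ = 1/3 for Predictors with Bounded Kurtosis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peng, Liu and Lian derived a convergence rate for Huber's loss in functional linear regression, assuming that the projections of the predictor have bounded kurtosis and that the noise has a bounded conditional $(1+\kappa)$-th moment. We determine how far this rate can be improved for a fixed law of the predictor, under polynomial eigenvalue decay and a source condition of order at most $1/2$. For $1/3\le\kappa\le1$, the rate is minimax for every such predictor. For $\kappa<1/3$, some heavy-tailed predictors admit polynomially faster rates. Their exponents can approach, but never exceed, the exponent for $\kappa=1/3$. For predictors with tail index $a>4$, we find the exact minimax prediction and $L^2$ rates for Gaussian scale mixtures (if $a\ne1+1/\kappa$) and for independent scores (with known eigenpairs). Finally, no tuning of the full-sample Huber estimator improves its rate in the combined prediction and $L^2$ norm. For the scale mixtures, this also holds for prediction error alone.

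## 1 Introduction

Robust theory for functional linear regression (FLR) has to deal with two kinds of tails, those of the noise and those of the random curve. Peng, Liu and Lian (2024), abbreviated PLL below, allow both to be heavy. They require a conditional $(1+\kappa)$-th moment of the noise and a fourth-moment condition on the curve. For eigenvalues of order $j^{-\alpha}$, smoothness $r\in[0,1/2]$ and $\kappa\in(0,1]$, their bound on the prediction error of the Tikhonov-regularized Huber estimator has order
$$
\omega_n=n^{-b/(bq+1)},\qquad b=\alpha(r+1/2),\quad q=1+1/\kappa. \tag{1}
$$
At $\kappa=1$ this is the least-squares rate, and its exponent vanishes as $\kappa\to0$.

The rate (1) depends on the predictor only through its covariance. We show that, within the class of predictors considered by PLL, the minimax rate shares this property exactly when $\kappa\ge1/3$. Below this threshold, heavy tails of the curve can compensate for heavy tails of the noise.

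For example, take $\alpha=2$, $r=1/2$ and $\kappa=0.1$. The following three predictors can have the same covariance, and all satisfy the fourth-moment condition.

| Predictor | Rate (1) | Minimax prediction rate |
|---|---|---|
| Gaussian process | $n^{-2/23}$ | $n^{-2/23}$ |
| Independent $t_5$ scores | $n^{-2/23}$ | $n^{-4/25}$ |
| $t_5$ process | $n^{-2/23}$ | $n^{-2/11}$ |

In the last row, no choice of tuning parameters takes the Huber estimator below $n^{-2/23}$ in the worst case. Yet it attains $n^{-2/11}$ when fitted only to the $O_p(n^{1/11})$ curves of largest norm. No predictor satisfying the fourth-moment condition allows a rate faster than $n^{-2/9}$.

Three lines of earlier work bear on these results.

- (Lower bounds in FLR) Minimax rates for finite-variance noise are given by Hall and Horowitz (2007), Cardot and Johannes (2010) and Cai and Yuan (2012). Like Cardot and Johannes, we use Assouad's lemma. The additional difficulty is to construct hard noise whose conditional moment stays bounded while $\langle X,f\rangle$ is unbounded.

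- (Regression without a variance) In finite dimension, Sun, Zhou and Fan (2020) establish the exponent $\kappa/(1+\kappa)$. Tajdini, Lee, Scarlett and Jamieson (2026) obtain minimax optimal bounds under a fourth-moment condition on the design. Optimality over a class of designs requires only one hard design, whereas we ask about each fixed design. Our noise family is a smooth version of the rare-atom construction for means, as in Devroye, Lerasle, Lugosi and Oliveira (2016).

- (Using large covariates) The idea that large covariates help is not new. With one regressor and heavy-tailed errors, Blattberg and Sargent (1971) and Samorodnitsky, Rachev, Kurz-Kim and Stoyanov (2007) weight observations by a power of the regressor. Adomaityte, Defilippis, Loureiro and Sicuro (2023) find faster rates for covariates of infinite variance. The closest work is Diakonikolas, Gao, Kane, Pensia and Xie (2026), on finite-dimensional regression with contaminated responses. They show that heavier design tails give faster rates, using a computationally infeasible depth estimator. They also consider median regression restricted to covariates of large norm, which is optimal in dimension one but fails for high-dimensional Gaussian designs. Our estimator (3) is a penalized Huber version of this proposal. Our contribution concerns the moment model: the threshold $1/3$, the largest possible gain, the two exact functional rates, and the lower bound for all Huber tunings.

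Section 2 contains the results and their proofs. Section 3 transfers them to reproducing kernel Hilbert spaces, and Section 4 concludes.

*Notations.* The inner product and norm of $L^2[0,1]$, and of Euclidean spaces, are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. Sample averages are denoted by $P_n$. The squared Hellinger distance is $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2\le2$. Positive constants $c,C$ may change between occurrences. They depend only on the parameters and constants in the assumptions.

## 2 Minimax rates for a fixed functional predictor

We observe $n$ independent copies of $(X,y)$, where
$$y=\langle X,f_0\rangle+\epsilon,\qquad EX=0 .$$
Write $\Gamma=E[X\otimes X]=\sum_js_j\,e_j\otimes e_j$ with $s_1\ge s_2\ge\cdots$, and let $Z_j=\langle X,e_j\rangle/\sqrt{s_j}$ be the standardized scores. Put
$$\|u\|_\nu=\|(\Gamma+\nu)^{1/2}u\|,\qquad \mathcal N(\nu)=\sum_j\frac{s_j}{s_j+\nu}.$$
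Huber's loss $H_\gamma$ is determined by $H_\gamma(0)=0$ and $H_\gamma'(x)=\psi_\gamma(x)=\operatorname{sign}(x)\min(|x|,\gamma)$. The estimator of PLL is
$$\hat f_{\gamma,\lambda}=\arg\min_f\ P_nH_\gamma(y-\langle X,f\rangle)+\lambda\|f\|^2 .$$

We work under four assumptions.

- **(A)** $E\|X\|^4<\infty$, $\Gamma$ is positive definite, and the following holds with $p=4$:
$$(E|\langle X,f\rangle|^p)^{1/p}\le C\|\Gamma^{1/2}f\|\quad\text{for all } f. \tag{2}$$
- **(B)** $f_0=\Gamma^rg_0$ with $\|g_0\|\le1$, where $r\in[0,1/2]$.
- **(C)** $s_j\asymp j^{-\alpha}$, where $\alpha>1$.
- **(D)** $E[\epsilon\mid X]=0$ and $E[|\epsilon|^{1+\kappa}\mid X]\le1$, where $\kappa\in(0,1]$.

Our two heavy-tailed examples have a tail index $a>4$.

- **(E1)** $X=RG$, where $G$ is centered Gaussian with covariance $\Gamma$, and $R>0$ is independent of $G$ with $ER^2=1$ and $P(R>t)\asymp t^{-a}$ for $t\ge1$.
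- **(E2)** The $Z_j$ are independent, and $P(|Z_j|>t)\asymp t^{-a}$ for $t\ge1$, uniformly in $j$.

**Remark 1.** Assumptions (A), (B) and (D) are those of PLL, with $r$ and $\kappa$ in the ranges where their rate varies. Assumption (C) is a two-sided version of their capacity condition and gives $\mathcal N(d^{-\alpha})\le Cd$ for $d\ge1$. Both (E1) and (E2) imply the moment conditions in (A).

The bounds $1$ in (B) and (D) are normalizations. Other constants reduce to these on dividing $y$ by a constant. This operation also preserves the family of Huber estimators, since $H_{c\gamma}(cx)=c^2H_\gamma(x)$. In our constructions it therefore suffices to verify (B) and (D) up to constants.

Fix the law of $X$, and let $\mathcal P_\kappa$ be the set of all laws of $(X,y)$ with this marginal that satisfy (B) and (D). Estimators may use the law of $X$. With $b,q$ as in (1), we describe rates by an index $m>0$, where a smaller index means faster convergence.

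- The index $m$ is *attainable* if some estimator satisfies, uniformly over $\mathcal P_\kappa$,
$$\|\Gamma^{1/2}(\hat f-f_0)\|=O_p(n^{-b/m}),\qquad\|\hat f-f_0\|=O_p(n^{-\alpha r/m}).$$
- It is a *lower bound* if there is $c>0$ such that, for all large $n$ and every estimator, some law in $\mathcal P_\kappa$ gives probability at least $1/8$ to the event
$$\|\Gamma^{1/2}(\hat f-f_0)\|\ge cn^{-b/m}\quad\text{and}\quad\|\hat f-f_0\|\ge cn^{-\alpha r/m}.$$
- It is the *minimax index* if it has both properties.

The rate (1) has index $bq+1$.

**Theorem 1.** *Let $X$ be any predictor satisfying (A) and (C).*

*(i) The index $bq+1$ is attainable.*

*(ii) If (2) holds for some $p\ge4$, then $b\min(p,q)+1$ is a lower bound.*

*In particular, the minimax index is $bq+1$ when $1/3\le\kappa\le1$, and $4b+1$ is a lower bound when $\kappa<1/3$.*

**Theorem 2.** *Assume (A) and (C), and let $a>4$.*

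*(i) Under (E1) with $a\ne q$, the minimax index is $b\min(a,q)+1$. The index $ba+1$ is attained by*
$$\tilde f=\arg\min_f\ P_n\big[1\{\|X\|>T\}\,H_1(y-\langle X,f\rangle)\big]+\lambda\|f\|^2, \tag{3}$$
*where $d=n^{1/(ba+1)}$, $T=c_1d^{\,b}$, $\lambda=c_2T^{1-a}d^{\,b-\alpha}$, and $c_1,c_2>0$ are sufficiently small constants.*

*(ii) Under (E2), the minimax index is $\min\{bq+1,\ a(b+1/2)\}$.*

**Theorem 3.** *Let $X$ be any predictor satisfying (A) and (C), and put $\lambda_n=n^{-\alpha/(bq+1)}$. There are $c>0$ and a sequence of laws in $\mathcal P_\kappa$ under which, with probability tending to one,*
$$\inf_{\gamma,\lambda>0}\|\hat f_{\gamma,\lambda}-f_0\|_{\lambda_n}\ge c\,\omega_n .$$
*If (E1) also holds, the same is true with $\|\Gamma^{1/2}\cdot\|$ in place of $\|\cdot\|_{\lambda_n}$.*

**Remark 2.** Let $\kappa<1/3$, so that $q>4$. As $a$ ranges over $(4,q)$, Theorem 2(i) produces every minimax index in $(4b+1,bq+1)$. A Gaussian predictor has index $bq+1$ by Theorem 1. Thus neither end of the range in Theorem 1 can be moved.

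The reason for the threshold is that noise satisfying (D) can hide a small mean shift $t$ in an event of probability about $|t|^q$. The information in a direction $u$ is therefore governed by $E\min(1,|\langle X,u\rangle|^q)$. Assumption (A) ties this quantity to the $q$-th power of the prediction norm only when $q\le4$.

**Remark 3.** The norm $\|\cdot\|_{\lambda_n}$ is the error measure of PLL at their recommended penalty. The infimum in Theorem 3 is taken inside the probability, so it covers data-driven and oracle tuning. In particular, under (E1) with $\kappa<1/(a-1)$, every such Huber estimator is polynomially suboptimal for prediction.

**Remark 4.** Estimator (3) is convex and does not use $\Gamma$. Its tuning depends on $a,\alpha,r$ and the constants in (C) and (E1). The estimator for (E2) does use the eigenpairs of $\Gamma$. The rate in Theorem 1(i) is due to PLL. We include a short argument with another estimator to make uniformity over $\mathcal P_\kappa$ explicit.

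### Proof of Theorem 1

**Step 1. Series estimators.** Let $\theta_j=\sqrt{s_j}\langle f_0,e_j\rangle=E[yZ_j]$. Suppose that estimates $\hat\theta_j$ satisfy
$$E\sum_{j\le d}(\hat\theta_j-\theta_j)^2\le Cd^{-2b}, \tag{4}$$
and set $\hat f=\sum_{j\le d}s_j^{-1/2}\hat\theta_je_j$. By (B) and (C),
$$E\|\Gamma^{1/2}(\hat f-f_0)\|^2\le Cd^{-2b}+s_{d+1}^{1+2r}\le Cd^{-2b},$$
$$E\|\hat f-f_0\|^2\le Cs_d^{-1}d^{-2b}+s_{d+1}^{2r}\le Cd^{-2\alpha r}.$$
Hence $m$ is attainable if (4) holds with $d=\lceil n^{1/m}\rceil$.

**Step 2. Proof of (i).** Take $m=bq+1$, $\gamma=(n/d)^{1/(1+\kappa)}$ and $\hat\theta_j=P_n[\psi_\gamma(y)Z_j]$. The variable
$$D=E[|y|^{1+\kappa}\mid X]\le2(1+|\langle X,f_0\rangle|^{1+\kappa})$$
has $ED^2\le C$ by (A). Moreover,
$$|E[y-\psi_\gamma(y)\mid X]|\le\gamma^{-\kappa}D,\qquad E[\psi_\gamma(y)^2\mid X]\le\gamma^{1-\kappa}D .$$
The $Z_j$ are orthonormal, so Bessel's inequality bounds the total squared bias by $C\gamma^{-2\kappa}$. Since $E[DZ_j^2]\le C$, the total variance is at most $Cd\gamma^{1-\kappa}/n$. Both bounds have order $(d/n)^{2/q}\le Cd^{-2b}$, which gives (4).

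**Step 3. A hypercube of models.** For a proposed index $m$ and a small constant $c_0\in(0,1]$, set
$$d=\lceil n^{1/m}\rceil,\qquad\rho=c_0d^{-b},\qquad\tau=\rho/\sqrt d,\qquad J=\{d+1,\dots,2d\}.$$
For $\sigma\in\{-1,1\}^J$ let $f_\sigma=\tau\sum_{j\in J}\sigma_js_j^{-1/2}e_j$. Then $\|\Gamma^{-r}f_\sigma\|\le C$. Define $P_\sigma$ by $y\mid X\sim K_{\langle X,f_\sigma\rangle}$, where $K_t$ is the family in Lemma 1 below. These laws satisfy (B) and (D) up to constants.

Suppose $\sigma$ and $\sigma'$ differ only at $j$. Write
$$W=\tau\sum_{k\in J\setminus\{j\}}\sigma_kZ_k,\qquad M=1+|Z_j|+|W|/\rho .$$
The two conditional means are $W\pm\tau Z_j$. Lemma 1 gives
$$h^2(P_\sigma,P_{\sigma'})\le C\,E\min\big\{1,\ \tau^2Z_j^2\min(1,\rho+|W|+\tau|Z_j|)^{q-2}\big\}, \tag{5}$$
and therefore
$$h^2(P_\sigma,P_{\sigma'})\le C\tau^2E\big[M^2\min(1,\rho M)^{q-2}\big]. \tag{6}$$

We claim that $m$ is a lower bound whenever all such neighbors satisfy
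$$n\,h^2(P_\sigma,P_{\sigma'})\le1/4 . \tag{7}$$
Indeed, their $n$-fold products are then within total variation distance $1/2$. Given an estimator, let $H$ be the Hamming distance from $\sigma$ to the signs of $(\langle\hat f,e_j\rangle)_{j\in J}$. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), some $\sigma$ has $E_\sigma H\ge(d/2)(1-1/2)=d/4$. As $H\le d$, the event $H\ge d/8$ has probability at least $1/8$. On this event,
$$\|\Gamma^{1/2}(\hat f-f_\sigma)\|^2\ge\tau^2H\ge\rho^2/8,\qquad\|\hat f-f_\sigma\|^2\ge\frac{\rho^2}{8s_{d+1}}\ge c\,c_0^2d^{-2\alpha r}.$$
This proves the claim.

**Step 4. Proof of (ii).** If $q>p$, Jensen's inequality gives $\mathcal P_{1/(p-1)}\subset\mathcal P_\kappa$. It is therefore enough to treat $q\le p$. Since $EW^2\le\rho^2$, condition (2) gives $EM^q\le C$. By (6),
$$h^2(P_\sigma,P_{\sigma'})\le C\tau^2\rho^{q-2}=Cc_0^qd^{-bq-1}.$$
Thus (7) holds with $m=bq+1$ and $c_0$ small. ∎

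### Proof of Theorem 2

Steps 1 and 2 use the hypercube just constructed.

**Step 1. The lower bound under (E1).** If $q<a$, then (2) holds with $p=\max(4,q)$, and Theorem 1 gives the minimax index.

Let $q>a$. Each of $Z_j$ and $W/\rho$ is $R$ times an independent centered Gaussian variable of variance at most one. Hence $P(M>t)\le Ct^{-a}$. Integrating this tail bound gives
$$E[M^2\min(1,\rho M)^{q-2}]=\rho^{q-2}E[M^q;M\le1/\rho]+E[M^2;M>1/\rho]\le C\rho^{a-2}.$$
By (6), $h^2(P_\sigma,P_{\sigma'})\le Cc_0^ad^{-ba-1}$. Thus (7) holds with $m=ba+1$ and $c_0$ small.

**Step 2. The lower bound under (E2).** Let $m=\min\{bq+1,a(b+1/2)\}$. If $q\le4$, then $m=bq+1$ and Theorem 1 applies.

Assume $q>4$, and put $a'=m/(b+1/2)$. Then $a'\le a$ and $a'<q$. With $x_k=\min(1,\tau|Z_k|)$, the bound $P(|Z_k|>t)\le Ct^{-a'}$ gives
$$\Psi:=\sup_kEx_k^q\le C\tau^{a'}.$$
Since $W$ and $Z_j$ are independent, (5) yields
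$$h^2(P_\sigma,P_{\sigma'})\le C\tau^2\big\{\rho^{q-2}+E\min(1,|W|)^{q-2}\big\}+C\Psi. \tag{8}$$

Obtain $W'$ from $W$ by deleting the summands with $\tau|Z_k|>1$. Because $EZ_k=0$ and $EZ_k^2=1$,
$$|EW'|\le d\tau^2\le\rho,\qquad\operatorname{Var}W'\le\rho^2,\qquad P(W\ne W')\le\sum_{k\in J}Ex_k^{q-2}.$$
Rosenthal's inequality states that independent centered variables $V_k$ satisfy
$$E\Big|\sum_k V_k\Big|^l\le C_l\Big\{\Big(\sum_k EV_k^2\Big)^{l/2}+\sum_k E|V_k|^l\Big\},\qquad l\ge2 .$$
Applying it to $W'-EW'$ with $l=q-2$, we get
$$E\min(1,|W|)^{q-2}\le C\rho^{q-2}+C\sum_{k\in J}Ex_k^{q-2}.$$
For $x\ge0$ we have $x^{q-2}\le\rho^{q-4}x^2+\rho^{-2}x^q$. The last sum is therefore at most $\rho^{q-2}+\tau^{-2}\Psi$. Substitution in (8) gives
$$h^2(P_\sigma,P_{\sigma'})\le C(\tau^2\rho^{q-2}+\tau^{a'})\le Cc_0^{a'}d^{-m}.$$
Again (7) holds for small $c_0$.

**Step 3. The upper bound under (E1).** Take $d,T,\lambda$ as in the theorem, and put
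$$\nu=d^{-\alpha},\qquad\rho=d^{-b}=\nu^{r+1/2},\qquad I=1\{\|X\|>T\},\qquad u=\tilde f-f_0 .$$
Compare the objective in (3) at $\tilde f$ and at $f_0$, using $|x|-1/2\le H_1(x)\le|x|$. After multiplication by $T^{a-1}$, this gives
$$T^{a-1}P_n[I|\langle X,u\rangle|]+\frac{c_2\nu}{\rho}\|u\|^2\le\Xi+\frac{2c_2\nu}{\rho}|\langle f_0,u\rangle|, \tag{9}$$
where $\Xi=T^{a-1}P_n[I(2|\epsilon|+1/2)]$. By (D) and Lemma 2, $E\Xi\le C/T$. So $\Xi=O_p(\rho)$, uniformly over $\mathcal P_\kappa$.

Let $c_*$ be the constant in Lemma 2. For small $c_1$, that lemma shows that, with probability tending to one,
$$T^{a-1}P_n[I|\langle X,u\rangle|]\ge c_*\|\Gamma^{1/2}u\|-\frac{c_*}{4}\|u\|_\nu .$$
Completing a square gives
$$\frac{c_2\nu}{\rho}\|u\|^2\ge c_*\sqrt\nu\|u\|-\frac{c_*^2\rho}{4c_2}.$$
Finally, $s^{2r}\nu^{1-2r}\le s+\nu$ for $s>0$, so (B) implies
$$\nu|\langle f_0,u\rangle|\le\nu\|\Gamma^ru\|\le\rho\|u\|_\nu .$$
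Insert these three bounds in (9), and use $\|\Gamma^{1/2}u\|+\sqrt\nu\|u\|\ge\|u\|_\nu$. We obtain
$$\Big(\frac{3c_*}{4}-2c_2\Big)\|u\|_\nu\le\Xi+\frac{c_*^2\rho}{4c_2}.$$
If $c_2\le c_*/8$, then $\|u\|_\nu=O_p(\rho)$. Hence $\|\Gamma^{1/2}u\|=O_p(d^{-b})$ and $\|u\|=O_p(d^{-\alpha r})$, so $ba+1$ is attainable.

**Step 4. The upper bound under (E2).** In view of Theorem 1(i), it remains to attain $m=a(b+1/2)$. Let $d=\lceil n^{1/m}\rceil$, and form three disjoint groups of $\lfloor n/3\rfloor$ observations.

For each $j\le d$ and each group, let $i$ be the first index in the group that maximizes $|Z_{ij}|$, and call the maximum $L$. The group's estimate of $\theta_j$ is $y_i/Z_{ij}$ if $L\ge1$, and zero otherwise. Let $\hat\theta_j$ be the median of the three group estimates.

Conditionally on $(Z_{1j},\dots,Z_{nj})$, the index $i$ is fixed. By independence of the scores and (D), the variable
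$$y_i-\theta_jZ_{ij}=\sum_{k\ne j}\theta_kZ_{ik}+\epsilon_i$$
has conditional $(1+\kappa)$-th moment at most $C$. Also, (E2) gives $P(L\le t)\le\exp(-cnt^{-a})$ for $t\ge1$, and hence $P(n^{1/a}/L\ge x,\ L\ge1)\le e^{-cx^a}$ for all $x>0$. The error $\Delta$ of one group estimate therefore satisfies
$$E|\Delta|^{1+\kappa}\le CE[L^{-1-\kappa};L\ge1]+Ce^{-cn}\le Cn^{-(1+\kappa)/a}.$$
The median has error above a given level only if two of the three independent estimates do. Thus
$$P(|\hat\theta_j-\theta_j|>tn^{-1/a})\le Ct^{-2-2\kappa},$$
and so $E(\hat\theta_j-\theta_j)^2\le Cn^{-2/a}$. Since $dn^{-2/a}\le Cd^{-2b}$, condition (4) holds. ∎

### Proof of Theorem 3

**Step 1. One model for all tunings.** Put
$$d=\lceil n^{1/(bq+1)}\rceil,\qquad\rho=d^{-b}\asymp\omega_n,\qquad\nu=d^{-\alpha}\asymp\lambda_n,\qquad\pi=\rho^q .$$
Then $n\pi\asymp d$. Also $d^2/n\to0$, because $bq>1$.

Let $\zeta=Z_{d+1}$, and let $g\in\{-1,1\}$ be its sign, with $g=1$ at zero. Let $B$ be Bernoulli$(\pi)$ and independent of $X$. Define
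$$f_0=\rho s_{d+1}^{-1/2}e_{d+1},\qquad\epsilon=g\rho\,(B/\pi-1).$$
We have $\|\Gamma^{-r}f_0\|\le C$, $E[\epsilon\mid X]=0$ and $E[|\epsilon|^{1+\kappa}\mid X]\le\rho^{1+\kappa}(1+\pi^{-\kappa})\le2$. By Remark 1, it suffices to treat this model.

**Step 2. An event of probability tending to one.** Let $Z'=(Z_{d+2},\dots,Z_{2d+1})$. Let $\Pi$ be the projection of $\mathbb R^d$ onto the orthogonal complement of $E[gZ']$, and set $Y=g\Pi Z'$. Then
$$EY=0,\qquad EYY^\top=\Pi,\qquad d-1\le\operatorname{tr}\Pi\le d,\qquad E\|Y\|^4\le Cd^2 .$$
Define $A=P_n[BY]$ and $v=A/\|A\|$, taking a fixed unit vector in the range of $\Pi$ if $A=0$. Put $\xi=\langle Z',v\rangle$, so that $g\xi=\langle Y,v\rangle$. We claim that, with probability tending to one,
$$P_n[(1-B)|\zeta|]\ge c,\qquad P_n[B|\zeta|]\le2\pi, \tag{10}$$
$$\|A\|\ge c\pi,\qquad\|P_n[(1-B)Y]\|\le(d/n)^{1/4}, \tag{11}$$
$$P_n\big[|\langle X,u\rangle|(|\zeta|+|\xi|)\big]\le C\|u\|_\nu\quad\text{for all }u. \tag{12}$$

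Hölder's inequality and (A) give $c\le E|\zeta|\le1$. Since $n\pi\to\infty$, Chebyshev's inequality proves (10).

For (11), we have $E\|nA\|^2=n\pi\operatorname{tr}\Pi\asymp d^2$. Expanding the square and using $EY=0$ gives
$$\operatorname{Var}\|nA\|^2\le n\pi E\|Y\|^4+2n^2\pi^2\operatorname{tr}\Pi\le Cd^3 .$$
So $\|A\|\ge cd/n\ge c\pi$ with probability tending to one. The second part of (11) follows from $E\|P_n[(1-B)Y]\|^2\le d/n$.

For (12), put $\Gamma_n=P_n[X\otimes X]$. By (A), the Hilbert–Schmidt norm satisfies
$$E\|(\Gamma+\nu)^{-1/2}(\Gamma_n-\Gamma)(\Gamma+\nu)^{-1/2}\|_{HS}^2\le\frac{E\|(\Gamma+\nu)^{-1/2}X\|^4}{n}\le\frac{C\mathcal N(\nu)^2}{n}\to0 .$$
Thus, with probability tending to one, $P_n\langle X,u\rangle^2\le2\|u\|_\nu^2$ for all $u$. Both $\zeta$ and $\xi$ have the form $\langle X,w\rangle$ with $\|w\|_\nu\le C$. The Cauchy–Schwarz inequality now gives (12).

**Step 3. Eliminating $\lambda$.** Work on the event (10)–(12). Suppose that, for some $\gamma$ and $\lambda$, the error $u=\hat f_{\gamma,\lambda}-f_0$ satisfies $\|u\|_\nu\le\eta\rho$, where $\eta\le1/2$ is a small constant. We derive a contradiction.

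The first-order condition is
$$P_n[\psi_\gamma(\epsilon-\langle X,u\rangle)X]=2\lambda\hat f_{\gamma,\lambda}. \tag{13}$$
Set
$$F_1=P_n[\psi_\gamma(\epsilon-\langle X,u\rangle)\zeta],\qquad F_2=P_n[\psi_\gamma(\epsilon-\langle X,u\rangle)\xi].$$
Take inner products of (13) with $e_j/\sqrt{s_j}$, and use $\|\Gamma^{1/2}u\|\le\eta\rho$. This gives $F_1\ge\lambda\rho/s_{d+1}$ and $|F_2|\le2\lambda\eta\rho/s_{2d+1}$. Consequently,
$$F_1>0,\qquad|F_2|\le C\eta F_1 . \tag{14}$$

**Step 4. No $\gamma$ is compatible with (14).** Let $c_3\le1/2$ be a small constant, and take $n$ so large that $\pi\le c_3$.

First suppose $\gamma\le c_3\rho/\pi$. With $\ell=\min(\gamma,\rho)$, we then have $\gamma\pi\le c_3\ell$. For every real $t$,
$$\psi_\gamma(-\rho+t)\le-\ell/2+3\ell|t|/\rho .$$
Indeed, the left side is at most $-\ell/2$ when $|t|\le\rho/2$, and at most $2\ell|t|/\rho$ otherwise.

Since $\psi_\gamma$ is odd, $F_1=P_n[\psi_\gamma(g\epsilon-g\langle X,u\rangle)|\zeta|]$. Apply the preceding inequality when $B=0$, where $g\epsilon=-\rho$, and use $\psi_\gamma\le\gamma$ when $B=1$. By (10) and (12),
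$$F_1\le\ell\,(-c+C\eta+2c_3).$$
For small $c_3$ and $\eta$ this is negative, contradicting (14). Fix such a $c_3$.

Now suppose $\gamma>c_3\rho/\pi$. Then $\gamma\ge\rho$, and
$$\psi_\gamma(\epsilon)=g\{\gamma'B-\rho(1-B)\},\qquad\gamma'=\min\Big\{\gamma,\frac{\rho(1-\pi)}{\pi}\Big\}\in\Big[\frac{c_3\rho}{\pi},\frac{\rho}{\pi}\Big].$$
Since $\psi_\gamma$ is 1-Lipschitz, (10)–(12) give
$$F_1\le\gamma'P_n[B|\zeta|]+C\eta\rho\le C\rho,$$
$$F_2\ge\gamma'\|A\|-\rho(d/n)^{1/4}-C\eta\rho\ge\big(cc_3-(d/n)^{1/4}-C\eta\big)\rho .$$
For small $\eta$ and large $n$, these bounds also contradict (14). The first assertion follows.

**Step 5. Prediction error under (E1).** Steps 3 and 4 used only $\|\Gamma^{1/2}u\|\le\eta\rho$ and the bound $C\eta\rho$ on the left side of (12). By (13), every Huber error $u$ belongs to
$$\mathcal S=\operatorname{span}(e_1,\dots,e_n,G_1,\dots,G_n).$$
It therefore suffices to prove (12) on $\mathcal S$ with $\|\Gamma^{1/2}u\|$ on the right.

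By Cauchy–Schwarz and Lemma 3, this follows if $P_n[R^2(\zeta^2+\xi^2)]\le C$ with probability tending to one. The variable $R^2\zeta^2$ has the fixed integrable law of $R^4N^2$, where $N$ is an independent standard normal variable. So $P_n[R^2\zeta^2]\to ER^4$ in probability.

Next, condition on all the $B_i$ and on the observations with $B_i=1$. This fixes $v$, and the remaining variables $R_i^2\xi_i^2$ are independent copies of $R^4N^2$. There are at most $n$ of them, so $P_n[(1-B)R^2\xi^2]\le2ER^4$ with probability tending to one.

Finally, $P_n[BR^2\xi^2]\le P_n[BR^2\|Z'\|^2]$, and the latter has expectation $\pi d\,ER^4\to0$. ∎

**Lemma 1.** *For $\kappa,\rho\in(0,1]$ there are laws $K_t$ on $\mathbb R$, indexed by $t\in\mathbb R$, such that $K_t$ has mean $t$, $\int|y-t|^{1+\kappa}dK_t(y)\le5$, and*
$$h^2(K_t,K_{t'})\le C(t-t')^2\min(1,\rho+|t|+|t'|)^{q-2}.$$
*The constant depends only on $q$.*

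**Proof of Lemma 1.** Define
$$w=(\rho^2+t^2)^{1/2},\qquad\pi=\frac1{1+w^{-q}},\qquad\mu=\frac t\pi,\qquad v=1+w^{1-q},$$
and let $K_t=(1-\pi)\delta_0+\pi N(\mu,v^2)$. Its mean is $t$.

The atom contributes at most $w^{1+\kappa}/(1+w^q)\le1$ to the central moment. For the Gaussian component, note that $|\mu-t|\le v$ and $(q-1)(1+\kappa)=q$. Its contribution is therefore at most
$$2\pi v^{1+\kappa}\le4\pi(1+w^{-q})=4 .$$

With respect to $\delta_0$ plus Lebesgue measure, the densities are positive and smooth in $t$. Their Fisher information is
$$\mathcal I(t)=\frac{\pi'^2}{\pi(1-\pi)}+\pi\,\frac{\mu'^2+2v'^2}{v^2}.$$
From $|w'|\le1$ we obtain $|\pi'|\le q\pi(1-\pi)/w$ and $|\mu'|+|v'|\le C/\pi$. Hence
$$\mathcal I(t)\le\frac{q^2w^{q-2}}{(1+w^q)^2}+C\,\frac{1+w^{-q}}{(1+w^{1-q})^2}\le C\min(1,w)^{q-2},$$
as one checks separately for $w\le1$ and $w\ge1$. Minkowski's inequality gives $h(K_t,K_{t'})\le\frac12\big|\int_t^{t'}\mathcal I^{1/2}\big|$. Between $t$ and $t'$ we have $w\le\rho+|t|+|t'|$, which completes the proof. ∎

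**Lemma 2.** *Assume (C) and (E1). There are $c_*,C_*>0$ with the following property. Fix any $c_1>0$, and let $d=n^{1/(ba+1)}$, $\nu=d^{-\alpha}$, $T=c_1d^{\,b}$ and $I=1\{\|X\|>T\}$. Then $EI\le C_*T^{-a}$, and with probability tending to one,*
$$T^{a-1}P_n[I|\langle X,u\rangle|]\ge c_*\|\Gamma^{1/2}u\|-C_*c_1^{a/2}\|u\|_\nu\quad\text{for all }u .$$

**Proof of Lemma 2.** Take $n$ so large that $T\ge1$, and put $U=T^{a-1}IX$. For all $t>0$, (E1) gives
$$P(R>t)\le Ct^{-a},\qquad E[R^2;R>t]\le Ct^{2-a},\qquad E[R;R>t]\ge c\min(1,t^{1-a}).$$
Condition on $G$ and take $t=T/\|G\|$. All moments of $\|G\|$ are finite, so $EI\le CT^{-a}$ and
$$E\langle U,u\rangle^2\le CT^aE[\|G\|^{a-2}\langle G,u\rangle^2]\le CT^a\|\Gamma^{1/2}u\|^2, \tag{15}$$
$$E|\langle U,u\rangle|\ge cE[\min(1,\|G\|)^{a-1}|\langle G,u\rangle|]\ge c_*\|\Gamma^{1/2}u\| . \tag{16}$$
The last inequality in (15) is Cauchy–Schwarz. The last one in (16) holds because, for small $c$, each of the events $\|G\|\ge c$ and $|\langle G,u\rangle|\ge c\|\Gamma^{1/2}u\|$ has probability at least $3/4$.

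We now truncate, as in the small-ball method of Mendelson (2015). Let $\phi(x)=\min(|x|,d^{1/4}T^a)$ and
$$S=\sup_{\|u\|_\nu\le1}\big|P_n\phi(\langle U,u\rangle)-E\phi(\langle U,u\rangle)\big| .$$
The function $\phi$ is 1-Lipschitz and vanishes at zero. Symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12), followed by (15) and $T^a/n=c_1^a/d$, give
$$ES\le4\Big(\frac{E\|(\Gamma+\nu)^{-1/2}U\|^2}{n}\Big)^{1/2}\le C\Big(\frac{T^a\mathcal N(\nu)}{n}\Big)^{1/2}\le Cc_1^{a/2}.$$
Replacing $X_i$ by an independent copy changes $S$ by at most $d^{1/4}T^a(I_i+I_i')/n$. The Efron–Stein inequality therefore gives
$$\operatorname{Var}S\le Cd^{1/2}T^{2a}EI/n\le Cc_1^ad^{-1/2}\to0 .$$
Finally, $\phi(x)\ge|x|-x^2/(d^{1/4}T^a)$. By (15) and (16), every $u$ with $\|u\|_\nu=1$ satisfies
$$P_n|\langle U,u\rangle|\ge c_*\|\Gamma^{1/2}u\|-Cd^{-1/4}-S .$$
Since $c_1$ is fixed and $d\to\infty$, the lemma follows by homogeneity. ∎

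**Lemma 3.** *Let $G_1,\dots,G_n$ be independent centered Gaussian elements whose covariance $\Gamma$ satisfies (C). With probability tending to one,*
$$P_n\langle G,u\rangle^2\le C\|\Gamma^{1/2}u\|^2\quad\text{for all }u\in\operatorname{span}(e_1,\dots,e_n,G_1,\dots,G_n).$$

**Proof of Lemma 3.** We split the spectrum into a head and a tail, as Bartlett, Long, Lugosi and Tsigler (2020) do for interpolating estimators. The vectors $N_j=(\langle G_i,e_j\rangle/\sqrt{s_j})_{i\le n}$ are independent and standard Gaussian in $\mathbb R^n$.

For $l\ge n$, the singular values of an $l\times n$ standard Gaussian matrix lie within $\sqrt n+t$ of $\sqrt l$ with probability at least $1-2e^{-t^2/2}$ (Vershynin, 2012, Corollary 5.35). A union bound shows that, with probability tending to one,
$$\sum_{j\le2^kn}N_jN_j^\top\preceq9\cdot2^kn\,I_n\quad\text{for all }k\ge0,\qquad\sum_{n<j\le10n}N_jN_j^\top\succeq nI_n .$$
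On this event, (C) and summation over dyadic blocks give
$$Q:=\sum_{j>n}s_jN_jN_j^\top\preceq Cn^{1-\alpha}I_n,\qquad\sum_{j>n}s_j^2N_jN_j^\top\succeq cn^{1-2\alpha}I_n .$$

Write $u=u'+u''$, where $u'$ is the projection onto $\operatorname{span}(e_1,\dots,e_n)$. The case $k=0$ gives $P_n\langle G,u'\rangle^2\le9\|\Gamma^{1/2}u'\|^2$. By the assumption on $u$, there is $z\in\mathbb R^n$ with $\langle u,e_j\rangle=\sqrt{s_j}N_j^\top z$ for all $j>n$. Therefore
$$P_n\langle G,u''\rangle^2=\frac{\|Qz\|^2}{n}\le Cn^{1-2\alpha}\|z\|^2\le C\sum_{j>n}s_j^2(N_j^\top z)^2=C\|\Gamma^{1/2}u''\|^2 .$$
Combining the bounds for $u'$ and $u''$ proves the lemma. ∎

## 3 Slope functions in an RKHS

Suppose the slope lies in a reproducing kernel Hilbert space $\mathcal H=\mathcal L_K^{1/2}(L^2[0,1])$, where the kernel operator $\mathcal L_K$ is bounded and positive definite, and the penalty is $\|f\|_{\mathcal H}^2$. Following Cai and Yuan (2012) and PLL, write $f=\mathcal L_K^{1/2}g$. This gives the model of Section 2 with slope $g$, predictor $\mathcal L_K^{1/2}X$ and covariance $\Gamma_K=\mathcal L_K^{1/2}\Gamma\mathcal L_K^{1/2}$. Prediction error is unchanged, and $\|g\|=\|f\|_{\mathcal H}$.

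Theorems 1–3 therefore hold with the $\mathcal H$ norm in place of the $L^2$ norm, once their assumptions are imposed on the transformed model. Conditions (2) and (E1) pass from $X$ to $\mathcal L_K^{1/2}X$, whether or not $\mathcal L_K$ and $\Gamma$ commute. Condition (E2) must be imposed on the transformed scores.

For example, let $f_0$ range over the unit ball of $\mathcal H$, and let $\Gamma_K$ be positive definite with eigenvalues of order $j^{-\alpha}$. Under (D) and (E1) with $a\ne q$, the minimax prediction rate is
$$n^{-\alpha/(\alpha\min(a,q)+2)} .$$

## 4 Conclusion

Under (A)–(D), the adaptive Huber rate is minimax for every admissible predictor if and only if $\kappa\ge1/3$. For smaller $\kappa$, the supremum over predictors of the attainable prediction exponent is $b/(4b+1)$. In that range, the covariance and the tail index of the scores together do not determine the minimax rate, as (E1) and (E2) show. For Gaussian scale mixtures, the whole gain can be obtained by discarding all but the largest curves, and none of the gain in prediction error can be obtained by retuning the full-sample Huber estimator.

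Our lower bounds use noise whose law depends on the predictor, as (D) permits, and they make no claim about independent noise. At the boundary $a=q$ of (E1), Theorem 1 determines the exponent but not possible subpolynomial factors. We have not addressed data-driven tuning of (3), or attainment of the (E2) rate with unknown eigenpairs.
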